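# Convergence of the Generalized Splitting Scheme by Three Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem and the four rate estimates of Oré-Albornoz, Mahey and Ocaña-Anaya for their Generalized Splitting Scheme. The setting is theirs: a finite-dimensional two-block convex program with a saddle point, a relaxation parameter in $(0,2)$, positive definite quadratic terms in the subproblems, and a semidefiniteness condition on the proximal matrices. After a linear substitution, the scheme becomes the averaged iteration of a product of three reflections, one for each objective function and one change of sign. The elementary argument for the Douglas-Rachford method then applies, and no theory of proximal point methods with a singular metric is needed. The constant in the nonergodic gap estimate is at least halved.

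*Keywords:* Splitting methods, nonexpansive maps, convergence rates.

*2020 Mathematics Subject Classification:* 90C25, 47H09, 65K05.

## 1. Introduction

Many decomposition methods address two convex functions whose variables are tied by a linear constraint:

$$\text{(P)}\qquad \min_{(x,z)}\ [\,f(x)+g(z)\ :\ Ax+Bz=0\,].$$

Here $f$ and $g$ are proper lsc convex functions on $\mathbb R^n$ and $\mathbb R^p$, and $A$, $B$ are matrices with $m$ rows. The Lagrangian of (P) is $l(x,z,u)=f(x)+g(z)+\langle u,Ax+Bz\rangle$. Its saddle points are the triples $w=(x,z,u)$ with

$$-A^tu\in\partial f(x),\qquad -B^tu\in\partial g(z),\qquad Ax+Bz=0. \tag{1}$$

Oré-Albornoz, Mahey and Ocaña-Anaya [13] gathered the alternating direction method of multipliers (ADMM), the Chambolle-Pock method [3] and the two algorithms of Shefi and Teboulle [14] into one iteration. It depends on real numbers $\gamma,\rho$ and symmetric matrices $M,V_1,V_2$. We write $\|v\|_V^2=\langle v,Vv\rangle$.

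**Generalized Splitting Scheme (GSS)**

$$\tilde z^{k+1}=\operatorname*{argmin}_z\Big\{g(z)+\tfrac12\|Ax^k+Bz+M^{-1}u^k\|_M^2+\tfrac12\|z-z^k\|_{V_2}^2\Big\} \tag{2}$$

$$\tilde x^{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\tfrac12\|Ax+\gamma Ax^k+(1-\gamma)Bz^k+2\gamma B\tilde z^{k+1}+M^{-1}u^k\|_M^2+\tfrac12\|x-x^k\|_{V_1}^2\Big\} \tag{3}$$

$$\tilde u^{k+1}=u^k+M\big(\gamma Ax^k+(1-\gamma)A\tilde x^{k+1}+B\tilde z^{k+1}\big) \tag{4}$$

$$w^{k+1}=(1-\rho)w^k+\rho\tilde w^{k+1}. \tag{5}$$

Our standing assumption is the following.

**(A)** We have $0<\rho<2$, the matrices $M$, $V_1+A^tMA$ and $V_2+B^tMB$ are positive definite, and

$$U:=\begin{pmatrix}V_1&(\gamma-1)A^tMB\\(\gamma-1)B^tMA&V_2\end{pmatrix}$$

is positive semidefinite.

This covers each of the four parameter conditions of [13] (Remark 3.3). The main result of that paper is that, when a saddle point exists, (GSS) converges to one [13, Proposition 3.3]. Moreover, the saddle-point gap and the constraint violation are $O(1/k)$ for the averages and $O(1/\sqrt k)$ for the last iterate [13, Theorems 5.2 and 5.3]. We prove all these statements under (A).

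The proof in [13] belongs to the line of work of He and Yuan [8] and Condat [4]. It views the algorithm as a proximal point method for the saddle-point operator $L$ in a singular metric $P$. The shortest general treatment known to us is that of Bredies, Chenchene, Lorenz and Naldi [2], which Sun, Yuan, Zhang and Zhao [15] apply to the case $\gamma=1$. See also the recent theory of Li, Rockafellar and Sun [9]. This approach has three stages:

- find a semidefinite $P$ and identify the iteration with $(L+P)^{-1}P$;
- show that this resolvent is everywhere defined, single valued and continuous;
- prove a convergence theorem for such resolvents, in a seminorm or through a reduced operator.

The older argument of Lions and Mercier [10] for Douglas-Rachford splitting is more direct: the iteration averages the identity with a product of nonexpansive reflections. Gabay [7] and Eckstein and Bertsekas [6] derived the convergence of ADMM from that splitting. Proximal terms can be absorbed by enlarging the space with matrix square roots, as in H. Sun [16] and O'Connor and Vandenberghe [12]. For $\gamma=1$, a Douglas-Rachford form of (GSS) is already noted in [13, Remark 4.4].

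Our contribution is that the direct argument works for every $\gamma$ allowed by (A), once a third reflection is admitted. We have not found this factorization (Proposition 3.1) in the literature for general $\gamma$. It takes a few matrix products to check, and it reduces the three stages above to two textbook lemmas in the Euclidean norm. In particular, convergence and the constraint estimates are obtained without the operator $L$, its resolvent, or any inequality for the Lagrangian.

The other ingredients are known. Our variable $s$ is the reduced variable of [13, Section 4] and [2]. The summations that give the rates are those of Davis and Yin [5] and of [13]; Lu and Yang [11] give a very short version of the ergodic one.

Section 2 proves the two lemmas. Section 3 factors (GSS) and deduces its convergence. Section 4 derives the rates.

## 2. Reflections and averaged iterations

A map is *nonexpansive* if it is 1-Lipschitz for the Euclidean norm. Both lemmas of this section are classical (see [1, 5]). We include their proofs so that the whole argument is visible.

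Let $h$ be proper lsc convex and let $K$ be an injective matrix. The function $h+\frac12\|K\cdot-s\|^2$ is strongly convex, so it has a unique minimizer $J_h(s)$, characterized by

$$K^t\big(s-KJ_h(s)\big)\in\partial h\big(J_h(s)\big). \tag{6}$$

The *reflection* associated with $(h,K)$ is $R_h(s):=s-2KJ_h(s)$.

**Lemma 2.1.** *The map $R_h$ is nonexpansive and $J_h$ is continuous.*

**Proof.** Put $\delta=KJ_h(s)-KJ_h(s')$. By (6) and the monotonicity of $\partial h$, we have $\langle s-s'-\delta,\delta\rangle\ge0$, which is equivalent to $\|s-s'-2\delta\|\le\|s-s'\|$. Hence $R_h$ is nonexpansive. So $KJ_h=\frac12(I-R_h)$ is continuous, and so is $J_h$ because $K$ is injective. □

Now let $R:\mathbb R^q\to\mathbb R^q$ be nonexpansive, let $\rho\in(0,2)$, and put $\kappa:=\rho(2-\rho)\in(0,1]$. The Krasnosel'skiĭ-Mann iteration is, for $k\ge1$,

$$\tilde s^{k}=\tfrac12(s^{k-1}+Rs^{k-1}),\qquad d^k=s^{k-1}-\tilde s^k,\qquad s^k=s^{k-1}-\rho d^k. \tag{7}$$

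Since $s^{k-1}=\tilde s^k+d^k$ and $s^k=\tilde s^k+(1-\rho)d^k$, expanding the squares gives, for every $t\in\mathbb R^q$,

$$\|s^{k-1}-t\|^2-\|s^k-t\|^2=2\rho\langle d^k,\tilde s^k-t\rangle+\kappa\|d^k\|^2. \tag{8}$$

**Lemma 2.2.** *Let $s^*$ be a fixed point of $R$. Then $\|s^k-s^*\|$ is nonincreasing,*

$$\|\tilde s^k-s^*\|^2+\kappa k\|d^k\|^2\le\|s^0-s^*\|^2\qquad(k\ge1), \tag{9}$$

*and $\{s^k\}$ converges to a fixed point of $R$.*

**Proof.** We have $4\langle d^k,\tilde s^k-s^*\rangle=\|s^{k-1}-s^*\|^2-\|Rs^{k-1}-s^*\|^2\ge0$. With (8), this gives the first claim and

$$\|\tilde s^k-s^*\|^2+\|d^k\|^2\le\|s^{k-1}-s^*\|^2\le\|s^0-s^*\|^2-\kappa\sum_{j=1}^{k-1}\|d^j\|^2.$$

The map $s^{k-1}\mapsto s^k$ is a convex combination of $I$ and $R$, hence nonexpansive. So the step lengths $\rho\|d^j\|$ are nonincreasing, and (9) follows.

Thus $d^k\to0$, and any cluster point $s^\infty$ of the bounded sequence $\{s^k\}$ is fixed by $R$. The first claim, applied to $s^\infty$, gives $s^k\to s^\infty$. □

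## 3. The splitting scheme as a product of reflections

Replacing $(A,B,u,M)$ by $(M^{1/2}A,M^{1/2}B,M^{-1/2}u,I)$ preserves (1)–(5), assumption (A), and every quantity estimated in Section 4. *We therefore take $M=I$ in all constructions and proofs.* The theorems are stated for general $M$.

### 3.1. The factorization of the main step

Split the columns of the square root of $U$ as $U^{1/2}=(E\ \ F)$, so that

$$E^tE=V_1,\qquad F^tF=V_2,\qquad E^tF=(\gamma-1)A^tB.$$

We work in $\mathbb R^q=\mathbb R^{n+p}\times\mathbb R^m$, with points $s=(a,b)$, and set

$$X=\begin{pmatrix}E\\A\end{pmatrix},\qquad Z=\begin{pmatrix}F\\B\end{pmatrix},\qquad S(x,z,u)=(Ex+Fz,\,-u-\gamma Ax),\qquad \Sigma(a,b)=(-a,b).$$

Then

$$X^tX=V_1+A^tA,\qquad Z^tZ=V_2+B^tB,\qquad X^tZ=\gamma A^tB. \tag{10}$$

By (A), $X$ and $Z$ are injective. Let $J_f,R_f$ be associated with $(f,X)$, and $J_g,R_g$ with $(g,Z)$. For $s=(a,b)$, define $\Phi(s)=(\tilde x,\tilde z,\tilde u)$ by

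$$\tilde z=J_g(s),\qquad \tilde x=J_f(s-2Z\tilde z),\qquad \tilde u=-b+(1-\gamma)A\tilde x+B\tilde z. \tag{11}$$

By Lemma 2.1, $\Phi$ is continuous and the map

$$R:=\Sigma\circ R_f\circ R_g$$

is nonexpansive.

**Proposition 3.1.** *Under (A), steps (2)–(4) read $\tilde w^{k+1}=\Phi(Sw^k)$, and*

$$S\Phi=\tfrac12(I+R). \tag{12}$$

*Consequently $s^k:=Sw^k$ and $\tilde s^k:=S\tilde w^k$ satisfy (7).*

**Proof.** For $s=S(x,z,u)$, direct multiplication gives

$$Z^ts=V_2z-B^t(Ax+u),$$

$$X^t(s-2Z\tilde z)=V_1x-A^t\big(\gamma Ax+(1-\gamma)Bz+2\gamma B\tilde z+u\big).$$

Together with (10), this shows that the quadratic parts of (2) and (3) equal $\frac12\|Z\cdot-s^k\|^2$ and $\frac12\|X\cdot-(s^k-2Z\tilde z^{k+1})\|^2$ up to constants. Step (4) is the last formula in (11). This proves the first claim.

For any $s=(a,b)$, put $\tilde a=E\tilde x+F\tilde z$ and $\tilde r=A\tilde x+B\tilde z$. By (11),

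$$S\Phi(s)=(\tilde a,\ b-\tilde r), \tag{13}$$

while

$$Rs=\Sigma(s-2Z\tilde z-2X\tilde x)=(2\tilde a-a,\ b-2\tilde r).$$

This is (12). Applying $S$ to (5) gives the last claim. □

### 3.2. Convergence of the scheme

**Theorem 3.2.** *Assume (A) and that $l$ has a saddle point. For every $w^0$, the sequences $\{w^k\}$ and $\{\tilde w^k\}$ of (GSS) are well defined and converge to the same saddle point.*

**Proof.** We first check that $\Phi(Sw)=w$ if and only if $w$ is a saddle point. Either condition implies $Ax+Bz=0$, the former by (4). Given this equality, take $w^k=w$ and $\tilde z^{k+1}=z$. The quadratic parts of (2) and (3) then have gradients $B^tu$ at $z$ and $A^tu$ at $x$. So (2)–(4) return $w$ exactly when (1) holds.

By (12), $S$ therefore maps each saddle point to a fixed point of $R$. Lemma 2.2 gives $s^k\to s^\infty=Rs^\infty$, and by continuity

$$\tilde w^k=\Phi(s^{k-1})\to w^\infty:=\Phi(s^\infty).$$

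By (12) again, $Sw^\infty=s^\infty$. Hence $\Phi(Sw^\infty)=w^\infty$, and $w^\infty$ is a saddle point. Finally, (5) gives

$$w^k-w^\infty=(1-\rho)^k(w^0-w^\infty)+\rho\sum_{j=1}^k(1-\rho)^{k-j}(\tilde w^j-w^\infty),$$

which tends to $0$ because $|1-\rho|<1$. □

**Remark 3.3.** In place of the semidefiniteness of $U$, Proposition 3.3 of [13] assumes one of four conditions (A1')–(A4'). Each requires $V_1-\lambda A^tMA$ and $V_2-\mu B^tMB$ to be positive semidefinite, where $(\lambda,\mu)$ is, respectively,

$$((\gamma-1)^2,1),\qquad(1,(\gamma-1)^2),\qquad(\gamma-1,\gamma-1)\ \text{ with }\gamma\ge1,\qquad(0,0)\ \text{ with }\gamma=1.$$

In each case $\lambda,\mu\ge0$ and $\lambda\mu=(\gamma-1)^2$, so that

$$\|(x,z)\|_U^2\ge\lambda\|Ax\|_M^2+2(\gamma-1)\langle Ax,MBz\rangle+\mu\|Bz\|_M^2\ge0.$$

Thus Theorem 3.2 contains that proposition. □

## 4. Ergodic and nonergodic rates

As in [13], distances are measured by the seminorm

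$$\|w\|_P^2:=\|(x,z)\|_U^2+\|\gamma Ax+M^{-1}u\|_M^2,$$

which equals $\|Sw\|^2$ in our normalization. For $k\ge1$ we use the averages

$$(\bar x_k,\bar z_k,\bar u_k):=\frac1k\sum_{j=1}^k\tilde w^j,\qquad(\hat x_k,\hat z_k):=\frac1k\sum_{j=1}^k(x^{j-1},z^{j-1}).$$

### 4.1. Estimating the constraint violation

**Theorem 4.1.** *Assume (A) and let $w^*$ be a saddle point. For every $k\ge1$:*

- *Ergodic estimate:*
$$\|(\bar x_k-\hat x_k,\bar z_k-\hat z_k)\|_U^2+\|A\bar x_k+B\bar z_k\|_M^2\le\frac{4\|w^0-w^*\|_P^2}{\rho^2k^2}.$$
- *Nonergodic estimate:*
$$\|(\tilde x^k-x^{k-1},\tilde z^k-z^{k-1})\|_U^2+\|A\tilde x^k+B\tilde z^k\|_M^2\le\frac{\|w^0-w^*\|_P^2}{\rho(2-\rho)k}.$$

**Proof.** By (13),

$$d^k=\big(U^{1/2}(x^{k-1}-\tilde x^k,\,z^{k-1}-\tilde z^k),\ A\tilde x^k+B\tilde z^k\big).$$

So the two left-hand sides are the squared norms of $\frac1k\sum_{j=1}^kd^j=\frac{s^0-s^k}{\rho k}$ and of $d^k$. Apply Lemma 2.2 with $s^*=Sw^*$. It gives $\|s^0-s^k\|\le2\|s^0-s^*\|$ for the first estimate, and (9) for the second. □

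### 4.2. Estimating the saddle-point gap

**Theorem 4.2.** *Assume (A). For every $k\ge1$:*

- *Ergodic estimate: for all $w=(x,z,u)\in\operatorname{dom}f\times\operatorname{dom}g\times\mathbb R^m$,*
$$l(\bar x_k,\bar z_k,u)-l(x,z,\bar u_k)\le\frac{\|w^0-w\|_P^2}{2\rho k}.$$
- *Nonergodic estimate: for every saddle point $w^*=(x^*,z^*,u^*)$,*
$$l(\tilde x^k,\tilde z^k,u^*)-l(x^*,z^*,\tilde u^k)\le\frac{\|w^0-w^*\|_P^2}{2\sqrt{\rho(2-\rho)k}}.$$

**Proof.** Take $s=s^{k-1}=(a,b)$ in (11) and (13), so that $\Phi(s)=\tilde w^k$ and $d^k=(a-\tilde a,\tilde r)$. Since $s-X\tilde x-Z\tilde z=(a-\tilde a,\,-\tilde u-\gamma A\tilde x)$ and $X^tZ=\gamma A^tB$, the subgradients given by (6) are

$$Z^t(s-Z\tilde z)=F^t(a-\tilde a)-B^t\tilde u\in\partial g(\tilde z),$$

$$X^t(s-2Z\tilde z-X\tilde x)=E^t(a-\tilde a)-A^t(\tilde u+\gamma\tilde r)\in\partial f(\tilde x).$$

Sum the two subgradient inequalities at $z$ and $x$, and add $\langle u,\tilde r\rangle-\langle\tilde u,Ax+Bz\rangle$ to both sides. This gives

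$$\begin{aligned}l(\tilde x,\tilde z,u)-l(x,z,\tilde u)&\le\langle a-\tilde a,\ E(\tilde x-x)+F(\tilde z-z)\rangle+\langle\tilde r,\ u-\tilde u-\gamma A(\tilde x-x)\rangle\\&=\langle d^k,\tilde s^k-Sw\rangle.\end{aligned} \tag{14}$$

By (8) with $t=Sw$, the right-hand sides for the first $k$ steps sum to at most $\|s^0-Sw\|^2/(2\rho)$. The left-hand side is convex in $(\tilde x,\tilde z,\tilde u)$, so Jensen's inequality yields the ergodic estimate.

For $w=w^*$ and $s^*=Sw^*$, inequality (9) gives

$$2\sqrt{\kappa k}\,\langle d^k,\tilde s^k-s^*\rangle\le\|\tilde s^k-s^*\|^2+\kappa k\|d^k\|^2\le\|s^0-s^*\|^2.$$

With (14), this is the nonergodic estimate. □

**Remark 4.3.** Proposition 3.2 and Theorems 5.2 and 5.3 of [13] are written with two parameters $\alpha,\beta$ and a multiplier $y$. That iteration is (GSS) with $\gamma=\alpha-\beta$, in the coordinates

$$y=u-(1+\beta)M(Ax+Bz).$$

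This invertible linear substitution fixes every saddle point. It turns $\|w\|_P^2$ into

$$\|(x,z)\|_U^2+\|(1+\alpha)Ax+(1+\beta)Bz+M^{-1}y\|_M^2,$$

which is the squared seminorm used there. It also preserves the gap $l(x',z',u)-l(x,z,u')$, because both terms change by $-(1+\beta)\langle Ax+Bz,M(Ax'+Bz')\rangle$.

Our theorems therefore give those statements for all $\alpha,\beta$. Three of the four constants are unchanged. In the nonergodic gap estimate, the factor $(1+|1-\rho|)/\rho\ge1$ of [13] is replaced by $1/2$. □

**Remark 4.4.** Theorems 4.1 and 4.2 remain true if $V_1+A^tMA$ or $V_2+B^tMB$ is singular, provided the rest of (A) holds and the minima in (2) and (3) are attained at each step. Any minimizers may be chosen. Indeed, the inequality in the proof of Lemma 2.1 holds for arbitrary minimizers, so $R_h$ is single valued and nonexpansive wherever the minimum is attained. The rate proofs evaluate $R$ only at the points $s^k$ and $Sw^*$, where it is defined. □

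## 5. Conclusions

Under assumption (A), the Generalized Splitting Scheme is, in the variable $s=Sw$, the Krasnosel'skiĭ-Mann iteration of $\Sigma\circ R_f\circ R_g$. The factorization shows the role of each hypothesis. Semidefiniteness of $U$ provides the matrices $X$ and $Z$. Definiteness of the subproblems makes them injective, so that the original variables are recovered continuously. The parameter $\gamma$ couples the two minimizations through $X^tZ$, and for $\gamma=0$ the two ranges are orthogonal and the minimizations run in parallel. When a saddle point exists, convergence and all four rates follow from the Euclidean identity (8) and the optimality conditions of the two subproblems.

## References

[1] H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

[2] K. Bredies, E. Chenchene, D. A. Lorenz, E. Naldi: *Degenerate preconditioned proximal point algorithms*, SIAM J. Optimization 32 (2022) 2376–2401.

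[3] A. Chambolle, T. Pock: *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40 (2011) 120–145.

[4] L. Condat: *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optimization Theory Appl. 158 (2013) 460–479.

[5] D. Davis, W. Yin: *Convergence rate analysis of several splitting schemes*, in: *Splitting Methods in Communication, Imaging, Science and Engineering*, Springer, Cham (2016) 115–163.

[6] J. Eckstein, D. P. Bertsekas: *On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Programming 55 (1992) 293–318.

[7] D. Gabay: *Applications of the method of multipliers to variational inequalities*, in: *Augmented Lagrangian Methods*, M. Fortin, R. Glowinski (eds.), North-Holland, Amsterdam (1983) 299–331.

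[8] B. He, X. Yuan: *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci. 5 (2012) 119–149.

[9] X. Li, R. T. Rockafellar, D. Sun: *Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization*, arXiv:2609.23519 (2026).

[10] P. L. Lions, B. Mercier: *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Analysis 16 (1979) 964–979.

[11] H. Lu, J. Yang: *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165 (2023).

[12] D. O'Connor, L. Vandenberghe: *On the equivalence of the primal-dual hybrid gradient method and Douglas-Rachford splitting*, Math. Programming 179 (2020) 85–108.

[13] E. Oré-Albornoz, P. Mahey, E. Ocaña-Anaya: *A unified splitting algorithm for composite monotone inclusions*, J. Convex Analysis 27 (2020) 893–922.

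[14] R. Shefi, M. Teboulle: *Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization*, SIAM J. Optimization 24 (2014) 269–297.

[15] D. Sun, Y. Yuan, G. Zhang, X. Zhao: *Accelerating preconditioned ADMM via degenerate proximal point mappings*, arXiv:2403.18618 (2024).

[16] H. Sun: *Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces*, arXiv:1611.04801 (2016).
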